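\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newcommand{\spmin}{\mathit{spmin}}
\newcommand{\spc}{\mathit{sp}}
\newcommand{\wait}{\mathit{wait}}
\newcommand{\base}{\mathit{base}}
\newcommand{\gain}{\mathit{gain}}
\newcommand{\hgt}{\mathit{height}}
\newcommand{\OPT}{\mathit{OPT}}

\title{A Brent Theorem for the Space of Parallel Processes\\ and Its Failure under Deep Nesting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast parallel processes can run in a shared memory of size $M$. Every process is given explicitly by its trace of space usage, and keeps its memory while it is paused. The critical path $D$ and the least cumulative space $A$ give the lower bound $\Omega(D+A/M)$ on the runtime. We show that this bound is essentially attained if the processes are independent, or synchronize only at positions where their space usage is minimal. For every $E>0$, a deterministic polynomial algorithm finds a schedule that exceeds the minimum space by at most $E$ and has length $O(D+A/E)$. For these processes this gives an $O(1/\varepsilon)$-approximation of the optimal runtime in space $(1+\varepsilon)M$. For fork-join programs of nesting depth $K$, whose processes start and end without memory, we obtain length $O(D+A/M)$ in space $O(KM)$. A dependence on $K$ cannot be avoided: there are such programs with $n$ steps for which length $O(D+A/M)$ requires space $\Omega(M\log\log n/\log\log\log n)$. The same lower bound holds for task trees with unit times and unit file sizes.
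\end{abstract}

\section{Introduction}

The motivation for this paper is the conflict between space and runtime of parallel processes that share one memory. We use the model of Schmidt-Schau{\ss} and Dallmeyer \cite{SD19}. A process is the list of the amounts of space that it occupies during its execution. A scheduler may pause it at any position, but it then keeps its memory. For independent processes, the minimum space $\spmin$ can be computed in almost linear time \cite{SD19}. A space-optimal schedule may, however, be completely sequential, and the efficient treatment of space and runtime of synchronized processes is left open in \cite{SD19}. We ask for the runtime that can be achieved with a given amount $M\ge\spmin$ of memory.

There are two obvious obstacles. No schedule is shorter than the critical path $D$. Moreover, if every schedule uses at least $A$ units of space summed over time, then a schedule in space $M$ needs about $A/M$ steps. When the scarce resource is processors, the two corresponding bounds determine the optimal runtime up to a factor $2$, by the theorems of Graham and Brent \cite{Gra66,Bre74}. Their proofs use that a waiting task occupies no processor. A waiting process does occupy memory, so the memory may be full while almost nothing moves. We show that an analogue for space nevertheless holds for a large class of systems, and that it is false for fork-join programs in general.
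\begin{itemize}
\item For every system of processes and every $E>0$ we compute in polynomial time a schedule with
\[
\text{space}\ \le\ \spmin+R+E\qquad\text{and}\qquad\text{length}\ \le\ 4D+1400\,A/E
\]
(Theorem~\ref{thm:main}). Here $R$ is the total space, above their minima, that the processes can hold at synchronization positions. It is $0$ for independent processes, and for any number of synchronizations at positions of minimal space usage. If $R=0$, we obtain an $O(1/\varepsilon)$-approximation of the optimal runtime for space $M$ that uses space $(1+\varepsilon)M$, also with a bounded number of processors (Corollary~\ref{cor:approx}).
\item Consider fork-join programs whose processes start and end without memory, but may hold memory while they wait for their children. For nesting depth $K$ and $M\ge\spmin$, length $O(D+A/M)$ is possible in space $9KM$ (Theorem~\ref{thm:nested}).
\item If all such programs with at most $n$ steps can be run in space $B\cdot M$ and length $C\cdot(D+A/M)$, where $B,C\ge2$, then $B\log(BC)=\Omega(\log\log n)$ (Theorem~\ref{thm:lower}). So $B$ and $C$ cannot both be constant. The same holds for task trees with unit times and file sizes (Corollary~\ref{cor:trees}).
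\end{itemize}
All algorithms are offline and read the traces as explicit lists. We have not optimized the constants.

Minimizing space alone is well understood for series-parallel orders, trees and series-parallel task graphs with edge weights \cite{AK78,Liu87,KLMU18}; see \cite{JPSVW23} for further models. For parallel executions on $\pi$ processors, Blumofe and Leiserson \cite{BL98} obtain linear speedup for strict computations with $\pi$ times the sequential space. Blelloch, Gibbons and Matias \cite{BGM99} obtain it with additional space $O(\pi D)$. These results do not compare with the fastest schedule for a given memory size. That problem is studied for task trees by Eyraud-Dubois, Marchal, Sinnen and Vivien \cite{EMSV15}. They use the bound $A/M$, and give memory-bounded heuristics with approximation ratio $\pi$. For general task graphs there are practical heuristics, see e.g.\ \cite{Lam26}. For non-preemptive jobs with \emph{constant} resource usage and precedence constraints there is an $O(\log n)$-approximation \cite{DHK18}, and without additional resources there is no constant ratio unless P${}={}$NP \cite{DS25}. With additional resources, list scheduling handles such jobs. We are not aware of an earlier constant ratio for arbitrary traces, even for independent processes.

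Our algorithm combines list scheduling \cite{Gra66} with random delays \cite{LMR94,SSW94}. This controls the space only at most points in time. The main step is to show that the remaining time intervals are instances of the same problem, with almost the same minimum space and a quarter of the weight, so that a recursion loses only constants. The lower bound uses processes with pauses on many time scales. Related devices are the jobs of different frequencies in \cite{FS02,DS25} and the planar set of Vitushkin, Ivanov and Melnikov \cite{Kel95}.

The \textbf{structure of the paper} is as follows. Section~\ref{sec:model} defines the model, and Section~\ref{sec:standard} a standard form. The algorithm and its analysis are in Section~\ref{sec:opt}. Section~\ref{sec:nested} treats nested synchronizations and contains the lower bound. Applications follow in Section~\ref{sec:appl}, and Section~\ref{sec:concl} concludes.

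\section{Abstract Model of Processes, Space and Time}\label{sec:model}

\begin{definition}
A \emph{process} is a list $P_i=[p_i(0),\dots,p_i(m_i)]$ of non-negative integers. A \emph{move} takes it from a position $x-1$ to position $x$. A \emph{system} $P$ consists of processes $P_1,\dots,P_N$ and a set of \emph{restrictions} $\wait(i,x,j,y)$, where $i\ne j$, $1\le x\le m_i$ and $0\le y<m_j$. Such a restriction says that $P_j$ may leave position $y$ only after $P_i$ has reached position $x$. We call $x$ and $y$ \emph{synchronization positions} of $P_i$ and $P_j$. The \emph{size} $n=\sum_i m_i$ is the number of moves.

A \emph{state} is a vector $X$ of positions, and its space is $\spc(X)=\sum_i p_i(X(i))$. A \emph{schedule} is a sequence of states $X_0,\dots,X_T$ from $(0,\dots,0)$ to $(m_1,\dots,m_N)$ such that in each \emph{step} $X_{t-1}\to X_t$ every process makes at most one move, and $X_t(j)>y$ implies $X_{t-1}(i)\ge x$ for every restriction $\wait(i,x,j,y)$. We only consider systems that have a schedule.
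\end{definition}

Without restrictions, schedules are the interleavings of \cite{SD19}. Our restriction is a strict variant of the restriction \emph{before} used there.

\begin{definition}
A schedule has \emph{length} $T$, \emph{space} $\max_t\spc(X_t)$ and \emph{area} $\sum_t\spc(X_t)$. The minima of these three quantities over all schedules of $P$ are denoted by $D(P)$, $\spmin(P)$ and $A(P)$, respectively. We omit $P$ if it is clear.
\end{definition}

The area is also known as cumulative memory \cite{AS15}. A schedule of length $T\ge1$ and space at most $M$ has area at most $(T+1)M$. Hence
\begin{equation}\label{eq:trivial}
T\ \ge\ \max\{D,\ A/(2M)\}.
\end{equation}

\begin{definition}
Let $r_i$ be the largest entry of $P_i$ at a synchronization position, and $r_i=\min P_i$ if there is no such position. The \emph{waiting space} of $P$ is $R=\sum_i(r_i-\min P_i)$. The system is \emph{valley-synchronized} if $R=0$.
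\end{definition}

The proofs use two auxiliary measures. First, $S(P)\le\spmin(P)$ is the minimum space when the restrictions are ignored. Second, the \emph{weight} of the move from $x-1$ to $x$ is $\max\{p_i(x-1),p_i(x)\}$, and $W(P)$ is the total weight of all moves. Every schedule visits every entry, so $W\le 2A$.

\section{Standard Form of Processes}\label{sec:standard}

We cut the processes at their minima and then at their successive record lows. The latter idea is familiar from sequential space minimization \cite{AK78,Liu87,SD19}.

\begin{definition}
A system is \emph{descending} if it is valley-synchronized and every process ends with $0$.
\end{definition}

\begin{lemma}\label{lem:split}
Let $P$ be valley-synchronized with $\min P_i=0$ for all $i$. Then there are descending systems $P',P''$ with $W(P')+W(P'')=W(P)$, whose values of $S$ and $D$ are at most those of $P$, such that a schedule of $P'$ followed by a reversed schedule of $P''$ is a schedule of $P$.
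\end{lemma}
\begin{proof}
Let $z_i$ be the last position of a $0$ in $P_i$. The system $P'$ consists of the prefixes up to $z_i$ and the restrictions $\wait(i,x,j,y)$ with $y<z_j$. The system $P''$ consists of the reversed suffixes from $z_i$ on, without restrictions. Every restriction has $x\le z_i$ and $y\le z_j$, so the omitted ones are satisfied once $P'$ is finished. Replacing every position $X_t(i)$ of a schedule by $\min\{X_t(i),z_i\}$, or by $\max\{X_t(i),z_i\}$, does not increase the space. This gives the bounds on $S$ and $D$.
\end{proof}

\begin{definition}
Consider a process of a descending system. Position $0$ is a \emph{cut}. If $x$ is a cut other than the last position, then the next cut is the first $x'>x$ with $p_i(x')\le p_i(x)$. The part $h$ of the process from $x$ to $x'$ is a \emph{hill}. It has length $\ell_h=x'-x$, weight $W_h$, and
\[
\base(h)=p_i(x),\qquad \gain(h)=p_i(x)-p_i(x'),\qquad \hgt(h)=\max_{x\le y<x'}p_i(y)-p_i(x).
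\]
In a state $X$, the hill is \emph{finished} if $X(i)\ge x'$. Its \emph{excess} $e_h(X)$ is $p_i(X(i))-\base(h)$ if $x<X(i)<x'$, and $0$ otherwise.
\end{definition}

\begin{example}
The process $[5,9,7,4,6,0]$ has the hills $[5,9,7,4]$ and $[4,6,0]$. Their bases are $5$ and $4$, their gains are $1$ and $4$, and their heights are $4$ and $2$.
\end{example}

Every position with entry $0$ is a cut. Hence restrictions refer only to cuts, and they can delay only hills with base $0$. We have $W_h\ge \ell_h\cdot\base(h)$. Also, $\base(h)$ is the total gain of $h$ and the later hills of its process. Therefore
\begin{equation}\label{eq:space}
\spc(X)=\sum_{h\text{ unfinished in }X}\gain(h)+\sum_h e_h(X).
\end{equation}

\begin{lemma}\label{lem:number}
The hills of a descending system can be numbered in polynomial time, consistently with their order in each process, such that for every hill $h$
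\begin{equation}\label{eq:order}
\hgt(h)+\sum_{k\ge h}\gain(k)\le S .
\end{equation}
\end{lemma}
\begin{proof}
We first show existence. In each hill fix a position with maximal entry that is not its last position, and call it the top. Take a schedule of space $S$ that ignores the restrictions, and number the hills by the times at which their tops are reached. Consider the state in which the top of $h$ is reached. If $k$ is the first hill with $k\ge h$ in some process, then this process has not passed the top of $k$, so it occupies at least $\base(k)$. The process of $h$ occupies $\base(h)+\hgt(h)$. Summing over the processes gives \eqref{eq:order}.

To compute a numbering, repeatedly choose a hill of least height among the first unnumbered hills of the processes. Let $U$ be the set of unnumbered hills at some stage, and let $k$ be its first member in the numbering above. Then $k$ is a candidate, and $\hgt(k)+\sum_{u\in U}\gain(u)\le S$. The chosen hill is not higher than $k$, so it satisfies \eqref{eq:order}.
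\end{proof}

The greedy rule is essentially the left-scan of \cite{SD19}.

\section{Optimizing Space and Time of Many Processes}\label{sec:opt}

We first describe one round of the algorithm. It works on a descending system, with hills numbered as in Lemma~\ref{lem:number}, and has a parameter $\theta>0$.

The \emph{width} of a hill is $u_h=\min\{\theta,W_h/\ell_h\}$. The hill is \emph{narrow} if $u_h<\theta$, and then $\base(h)\le u_h$. The \emph{stops} of a hill are its first and last positions and, if it is narrow, all its inner positions with entry at most $\theta$. The part between two consecutive stops is a \emph{leap}, and a leap is \emph{long} if it has at least two moves. A long leap is either a whole hill of width $\theta$, or each of its moves touches an entry larger than $\theta$. In both cases
\begin{equation}\label{eq:leap}
\text{the weight of a long leap is at least $\theta$ times its number of moves.}
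\end{equation}

The \emph{predecessors} of a hill $h$ are the previous hill of its process and, for each restriction $\wait(i,x,j,y)$ such that $h$ starts at position $y$ of $P_j$, the hill of $P_i$ that ends at $x$. Since the system has a schedule of length $D$, this relation is acyclic, and the hills of any chain of predecessors have total length at most $D$.

\begin{algorithm}[One round]\label{alg:round}\leavevmode
\begin{enumerate}
\item \emph{Windows.} Every hill $h$ will get a window $[s_h,s_h+2\ell_h)$. A hill is \emph{ready} if it has no window yet and the windows of all its predecessors have ended. For $t=0,1,2,\dots$ do the following. While some hill is ready and the hills with open windows have total width less than $\theta$, take the ready hill $h$ with the smallest number and open its window with $s_h=t$. Let $T$ be the time at which the last window ends.
\item \emph{Delays.} Choose delays $d_h\in\{0,\dots,\ell_h-1\}$ independently and uniformly. Define states $Y_0,\dots,Y_T$ by performing the $k$-th leap of $h$ in the \emph{transition} from $Y_{t-1}$ to $Y_t$, where $t=s_h+d_h+k$.
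\item \emph{Sections.} Let $L(t)=\sum_he_h(Y_t)$. Time $t$ is \emph{good} if $L(t)\le17\theta$; in particular $0$ and $T$ are good. For consecutive good times $t<t'$ do the following.
\begin{enumerate}
\item If $t'=t+1$, then \emph{expand} the transition: perform its leaps with one move in a single step, and then its long leaps one after another.
\item Otherwise output the \emph{section} $Q$. This is the system of the parts of all processes between $Y_t$ and $Y_{t'}$, with those restrictions $\wait(i,x,j,y)$ that have $Y_t(j)\le y<Y_{t'}(j)$ and $Y_t(i)<x$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

A hill has at most $\ell_h$ leaps, so it is executed within its window, and its predecessors are finished in $Y_{s_h}$. Thus expanding all transitions would give a schedule. In particular, in step 3(b) we have $x\le Y_{t'}(i)$, and $Q$ has a schedule. It is valley-synchronized, since its synchronization positions have entry $0$. Inserting arbitrary schedules of the sections between the expanded transitions gives a schedule of the whole system.

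\begin{lemma}\label{lem:windows}
The windows have the following properties.
\begin{enumerate}
\item[(a)] At all times the hills with open windows have total width less than $2\theta$.
\item[(b)] $T\le2D+2W/\theta$ and $T\le 2n$.
\item[(c)] For every hill $h$, the hills $k<h$ that are unfinished in $Y_{s_h}$ have total gain less than $\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds because $u_h\le\theta$.

(b) There are at most $\sum_h2\ell_hu_h/\theta\le2W/\theta$ times at which the open width is at least $\theta$. Start with a hill whose window ends at $T$, and repeatedly pass to a predecessor whose window ends last. The windows of this chain have total length at most $2D$. At any time before $T$ outside these windows, some hill of the chain is ready and its window is not opened, so the open width is at least $\theta$. This proves the first bound. The second holds because at each time before $T$ some window is open.

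(c) Consider the moment just before the window of $h$ is opened. The open width is less than $\theta$, so all hills with open windows are narrow. Suppose that a process has a hill $k<h$ of positive gain whose window has not ended. Let $k'\le k$ be the first hill of this process whose window has not ended. Then $\base(k')>0$, so no restriction delays $k'$. Hence $k'$ is ready or its window is open. It is not ready, because $k'<h$. So its window is open, and the hills of this process from $k'$ on have total gain $\base(k')\le u_{k'}$. Summing over all such processes gives less than $\theta$. Hills whose windows have ended are finished in $Y_{s_h}$, so (c) follows.
\end{proof}

\begin{lemma}\label{lem:round}
The delays can be chosen deterministically in polynomial time such that:
\begin{enumerate}
\item[(a)] the expanded transitions have total length at most $2D+3W/\theta$ and space at most $S+35\theta$;
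\item[(b)] every section $Q$ has $S(Q)\le S+35\theta$, $W(Q)>0$ and $D(Q)\le2W(Q)/\theta$;
\item[(c)] the sections have total weight at most $W/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) hold for all delays. We start with the space bounds. Let $t<t'$ be consecutive good times. Let $X$ be a state and $h$ a hill such that
\begin{enumerate}
\item[(i)] every hill $k<h$ that is unfinished in $X$ is unfinished in $Y_{s_h}$, and
\item[(ii)] every hill $k\ne h$ has $e_k(X)\le e_k(Y_t)+e_k(Y_{t'})$.
\end{enumerate}
Then \eqref{eq:space}, Lemma~\ref{lem:windows}(c) and \eqref{eq:order} give
\begin{equation}\label{eq:35}
\spc(X)\le\theta+\sum_{k\ge h}\gain(k)+\hgt(h)+L(t)+L(t')\le S+35\theta .
\end{equation}
For the first hill $h$ in the numbering (i) is void. So \eqref{eq:35} also covers every state in which (ii) holds for all hills, in particular $Y_t$ and $Y_{t'}$.

(a) In a state $X$ of an expanded transition, every process is at its position in $Y_t$ or in $Y_{t+1}$, except possibly one that is inside a long leap of a hill $h$. In that case $s_h\le t$ and $X\ge Y_t$, which gives (i). Condition (ii) is clear, so \eqref{eq:35} applies. By \eqref{eq:leap} the total length is at most $T+W/\theta$, and we use Lemma~\ref{lem:windows}(b).

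(b) To bound $S(Q)$, ignore the restrictions and execute the parts of the hills that lie in $Q$ one after another, in the order of their numbers. Let $X$ be a state reached during the part of $h$. Every other process is at a cut or at its position in $Y_t$ or $Y_{t'}$, which gives (ii). A hill $k<h$ that is unfinished in $X$ is unfinished in $Y_{t'}$, and $s_h<t'$, which gives (i). So \eqref{eq:35} applies.

Now let $t<\tau<t'$. Then $L(\tau)>17\theta$. A hill with positive excess in $Y_\tau$ is at an inner stop, so it performs a leap in the next transition, and the weight of this leap is at least the excess. Hence
\[
W(Q)>17\theta\,(t'-t-1)\ge\theta\,(t'-t).
\]
Expanding all transitions between $t$ and $t'$ and using \eqref{eq:leap} gives $D(Q)\le t'-t+W(Q)/\theta\le2W(Q)/\theta$.

(c) Fix a time $\tau$. The excess $e_h(Y_\tau)$ depends only on $d_h$ and is at most $\theta$. It is $0$ unless $h$ is narrow and its window is open at time $\tau$. Each inner stop is occupied at time $\tau$ for at most one value of $d_h$, and the inner entries of $h$ sum to at most $W_h$. So for narrow $h$ the expected excess is at most $W_h/\ell_h=u_h$. Put $L_{-h}(\tau)=L(\tau)-e_h(Y_\tau)$. This variable is independent of $d_h$, and its expectation is at most $2\theta$ by Lemma~\ref{lem:windows}(a).

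Let $f$ be a leap of a hill $h$, with weight $W_f$, that is performed between the times $\tau_f$ and $\tau_f+1$. It lies in a section only if one of these two times is not good, and then $L_{-h}$ exceeds $16\theta$ at that time. So the total weight of the sections is at most
\[
\Psi=\sum_h\ \sum_{f\text{ leap of }h}W_f\cdot\frac{L_{-h}(\tau_f)+L_{-h}(\tau_f+1)}{16\theta}.
\]
Since $\tau_f$ depends only on $d_h$, the expectation of $\Psi$ is at most $W\cdot4\theta/(16\theta)=W/4$. Moreover, $\Psi$ is a sum of polynomially many terms, each depending on two delays. We can therefore fix the delays one at a time without increasing the conditional expectation of $\Psi$.
\end{proof}

\begin{algorithm}[\textsc{SpTime}$(P,\theta)$]\label{alg:sptime}
The input is a valley-synchronized system $P$ and $\theta>0$.
\begin{enumerate}
\item Subtract from every process its minimum, and split the system into $P'$ and $P''$ by Lemma~\ref{lem:split}.
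\item Apply Algorithm~\ref{alg:round} to $P'$ and to $P''$, with the delays of Lemma~\ref{lem:round}.
\item Schedule every section $Q$ by \textsc{SpTime}$(Q,\theta/2)$.
\item Return the schedule of $P'$ followed by the reversed schedule of $P''$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:sptime}
\textsc{SpTime}$(P,\theta)$ runs in polynomial time. It returns a schedule of space at most $S+70\theta$ and length at most $4D+10W/\theta$.
\end{proposition}
\begin{proof}
Subtracting the minima lowers $S$ and the space of every state by the same amount, and does not increase $W$. So assume that all minima are $0$. We use induction on the integer $W$. Every section has $0<W(Q)\le W/4$; in particular there are no sections if $W=0$.

The expanded transitions have space at most $S+35\theta$. By induction, the schedule of a section has space at most $S+35\theta+70\theta/2=S+70\theta$. Its length is at most
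\[
4D(Q)+\frac{10\,W(Q)}{\theta/2}\le\frac{28\,W(Q)}{\theta}.
\]
The expanded transitions of $P'$ and $P''$ together have length at most $4D+3W/\theta$. So the total length is at most $4D+3W/\theta+7W/\theta$.

The recursion has depth $O(\log(W+2))$. The sections on one level are nonempty and have disjoint sets of moves, so there are at most $n$ of them. Hence the running time is polynomial.
\end{proof}

\begin{theorem}\label{thm:main}
For every system and every rational $E>0$, a schedule of space at most $\spmin+R+E$ and length at most $4D+1400\,A/E$ can be computed in deterministic polynomial time. For independent processes, and more generally for valley-synchronized systems, the space is at most $\spmin+E$.
\end{theorem}
\begin{proof}
Replace every entry $p_i(x)$ by $\max\{p_i(x)-r_i,0\}$. The resulting system $\tilde P$ is valley-synchronized and has the same schedules as $P$. It satisfies $W(\tilde P)\le W(P)\le2A$ and $S(\tilde P)\le\spmin-\sum_i\min P_i$. The space of a state in $P$ exceeds its space in $\tilde P$ by at most $\sum_ir_i$. Now apply Proposition~\ref{prop:sptime} to $\tilde P$ with $\theta=E/70$.
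\end{proof}

\begin{example}
The term $A/E$ cannot be improved. Let $E,\ell\ge1$ be integers. Take $N$ independent copies of
\[
[0,2E,\dots,2E,2E\ell,2E,\dots,2E,0],
\]
with $\ell$ entries on each side between the middle entry and the $0$. Then $\spmin=2E\ell$, $D=2\ell+2$ and $A=6NE\ell$. In space $\spmin+E$, a process can be at its middle position only while all others occupy no space. Hence two processes are never both strictly between their first and their middle position. So the length is at least $N\ell=A/(6E)$.
\end{example}

\section{Processes with Nested Synchronizations}\label{sec:nested}

A thread that starts several futures and then demands their values keeps its own data while it waits. Then $R$ may be much larger than $\spmin$, and Theorem~\ref{thm:main} says little. We now consider this situation.

\begin{definition}
In a \emph{nested system} every process has at least one move and starts and ends with $0$, and the processes form a rooted tree. Every process except the root belongs to one \emph{call} of its parent, and different calls of a process are located at different inner positions. The children in a call at position $x$ may start only after the parent has reached $x$. The parent may leave $x$ only after these children have reached their last positions. There are no other restrictions. The \emph{nesting depth} is the largest number of processes on a path from the root to a leaf.
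\end{definition}

In the \emph{eager} schedule every process moves whenever it may. It has length $D$. It also has area $A$, since it keeps every process at every inner position for the least possible time.

\subsection{Bounded Nesting Depth}

\begin{theorem}\label{thm:nested}
For a nested system of nesting depth $K$ with largest entry $H$, and rational $E>0$, a schedule of space at most $K(H+8E)$ and length $D+O(A/E)$ can be computed in polynomial time. The hidden constant does not depend on $K$. In particular, for $M\ge\spmin$ with $M>0$ we obtain space $9KM$ and length $D+O(A/M)$.
\end{theorem}
\begin{proof}
For a process $u$, let $D(u)$, $A(u)$ and $k(u)$ be the values of $D$, $A$ and the nesting depth for the subsystem of $u$ and its descendants. We construct bottom-up a schedule of this subsystem in which some states are \emph{marked}, including the first and the last. The part between two consecutive marked states is a \emph{bridge} if it has at least two steps. Let $Q_u$ be the list of the spaces of the marked states, and let $\Sigma_u$ be its sum. For an absolute constant $c$ we maintain:
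\begin{enumerate}
\item[(a)] $Q_u$ has at most $D(u)+1$ entries, each at most $E$;
\item[(b)] the schedule has space at most $k(u)(H+8E)$;
\item[(c)] the bridges have total length at most $c\,(A(u)-\Sigma_u)/E$.
\end{enumerate}
For the root this gives length at most $D+cA/E$, as required.

\emph{Contraction.} Replace the subsystem of every child $v$ of $u$ by the single process $Q_v$, and take the eager schedule of this contracted system. By (a) for the children, no call lasts longer than in the eager schedule of the original subsystem. So the length is at most $D(u)$, and the area is at most $A(u)-\sum_v(A(v)-\Sigma_v)$. Mark the states of space at most $E$. This gives (a).

\emph{Rescheduling.} Consider two consecutive marked states with unmarked states in between, and let $a>E$ be the total space of these unmarked states. This part has at most $2a/E$ steps. It consists of moves of $u$ and of portions of calls. Each portion is a system of independent processes with entries at most $E$. Its first and its last state each have space at most $E$, because they have space $0$ or belong to a marked state. Running its processes one after another shows that it has $S\le3E$.

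Reschedule each portion by Proposition~\ref{prop:sptime} with $\theta=E/70$, so that the children occupy at most $4E$. The critical paths of the portions and the moves of $u$ sum to at most $2a/E$. The weights of the portions sum to at most $2(a+2E)\le6a$. So the new length of the part is at most $ca/E$, with $c=8+4200$.

\emph{Expansion.} A move of $Q_v$ stands for a single step or for a bridge in the schedule of $v$. In each step of the contracted schedule, execute the bridges one after another, and make all other moves together with the last step of the last bridge. A step without bridges remains one step. At any time at most one child is inside a bridge, and the other children occupy at most $4E+4E$. So the space is at most $H+8E+(k(u)-1)(H+8E)$, which is (b).

The new bridges have total length at most that of the rescheduled parts plus that of the bridges of the children. The unmarked states have total space at most $A(u)-\sum_v(A(v)-\Sigma_v)-\Sigma_u$. Together with (c) for the children this gives (c) for $u$.

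For the last statement take $E=M$ and use $H\le\spmin$.
\end{proof}

\subsection{Unbounded Nesting Depth}

\begin{theorem}\label{thm:lower}
For all integers $B,C\ge2$ there is a nested system with entries $0$ and $1$ such that, for $M=\spmin$, every schedule of space at most $BM$ has length greater than $C(D+A/M)$. Its nesting depth and the logarithm of its size are at most $(BC)^{O(B)}$.
\end{theorem}

Hence a constant factor in time requires a factor $\Omega(\log\log n/\log\log\log n)$ in space. In terms of the nesting depth $K$ it requires a factor $\Omega(\log K/\log\log K)$. A fixed factor $B$ in space requires a factor $(\log n)^{\Omega(1/B)}$ in time.

The idea of the proof is as follows. With little space, only a few processes per level of the tree can be in progress. We give every process pauses between its calls on more time scales than there are such processes. Then they cannot always cover each other's pauses. So each level creates a small amount of time in which little work is done at the leaves, and these amounts add up over the levels.

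We fix the parameters
\[
b=12B,\quad\beta=b+3,\quad\rho=\frac1{16C\beta},\quad\gamma=\frac{\rho}{16b},\quad K=\gamma^{-(b+1)},\quad\Lambda=\frac{bK}{\rho}.
\]
Here $K$ and $\Lambda$ are integers, and $\gamma\Lambda=K/16\ge2$. Put $\lambda_k=(2\Lambda^{b+2})^k$ and $F=\lambda_K$.

\begin{definition}\label{def:hard}
Every process has the form $[0,1,\dots,1,0]$. A process of level $0$, called a \emph{leaf}, is $[0,1,0]$. A process of level $k\ge1$ has $\Lambda^{b+2}$ calls, each with two children of level $k-1$. The calls are at the positions
\[
x_1=1,\qquad x_{i+1}=x_i+1+2\lambda_{k-1}\Lambda^{v(i)}\quad(1\le i<\Lambda^{b+2}),
\]
where $\Lambda^{v(i)}$ is the largest power of $\Lambda$ that divides $i$. The last position directly follows the last call. The root has level $K$.
\end{definition}

A process of level $k$ has $\lambda_k$ leaves in its subtree, so there are $F/\lambda_k$ such processes. For each $q\in\{0,\dots,b+1\}$, the terms $2\lambda_{k-1}\Lambda^{v(i)}$ with $v(i)=q$ sum to at most $\lambda_k$. Hence a process of level $k$ has at most $\beta\lambda_k$ moves. By induction its subsystem has critical path at most
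\[
\beta\lambda_k+\Lambda^{b+2}\cdot2\beta\lambda_{k-1}=2\beta\lambda_k .
\]
It follows that
\begin{equation}\label{eq:params}
n\le(K+1)\beta F,\qquad D\le2\beta F,\qquad A\le2(K+1)\beta F .
\end{equation}

We prove the lower bound in a stronger form, which we also need for task trees. An \emph{execution} is a schedule that may ignore the restrictions by which parents wait for their children. A process \emph{makes a call} in the step in which it arrives at the position of the call. A process is \emph{live at step $t$} if it is the root or was called before step $t$, and it has not made its last move before step $t$.

\begin{proposition}\label{prop:lower}
Every execution in which at most $3BK$ processes are live at each step has length greater than $4C\beta F$.
\end{proposition}

Assume for a contradiction that there is such an execution of length at most $T=4C\beta F$, and pad it with idle steps to length $T$. For a set $J$ of steps, let $\mu(J)$ be the number of leaves that make their last move in $J$. The total is $F=4\rho T$.

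For $1\le k\le K$ and $1\le q\le b+1$, partition the steps $1,\dots,T$ into consecutive intervals of size $\lambda_{k-1}\Lambda^q$, called \emph{$(k,q)$-blocks}. All these sizes divide each other and $T$, so the partitions are nested. Call a block $J$ \emph{sparse} if $\mu(J)\le\rho|J|/2$.

\begin{lemma}\label{lem:count}
If the processes of level $k$ make $z$ calls in a $(k,q)$-block $J$, then $\mu(J)\le2\lambda_{k-1}z+\rho|J|/4$.
\end{lemma}
\begin{proof}
Consider a leaf that finishes in $J$. Its ancestor of level $k-1$ (the leaf itself if $k=1$) was called either in $J$ or before $J$. The first case accounts for at most $2\lambda_{k-1}z$ leaves. In the second case, take the lowest process on the path to the leaf that was called before $J$. It has level at most $k-1$. It is live at the first step of $J$, since it still has to make a call or is the leaf itself. So the second case accounts for at most $3BK\lambda_{k-1}=\rho\Lambda\lambda_{k-1}/4\le\rho|J|/4$ leaves.
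\end{proof}

\begin{lemma}\label{lem:sparse}
Let $0\le r\le b$, and let $J$ be a $(k,r+1)$-block in which at most $r$ processes of level $k$ make calls. Then $J$ contains disjoint sparse blocks of total size at least $\gamma^r|J|$, each of which is a $(k,q)$-block for some $q\ge 1$.
\end{lemma}
\begin{proof}
We use induction on $r$. If $J$ is sparse, we take $J$ itself. Otherwise, by Lemma~\ref{lem:count}, the processes of level $k$ make more than $\rho\Lambda^{r+1}/8$ calls in $J$. So $r\ge1$, and one process makes $z>\rho\Lambda^{r+1}/(8b)=2\gamma\Lambda^{r+1}$ of them.

The first $z-1$ of these calls have consecutive indices. At least $z/\Lambda^r-1\ge\gamma\Lambda$ of these indices are divisible by $\Lambda^r$. A process makes at most one move per step. So each such call is followed by at least $2\lambda_{k-1}\Lambda^r$ consecutive steps in which the process makes no call. These steps lie in $J$, because the next call does, and they contain a $(k,r)$-block.

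We obtain at least $\gamma\Lambda$ distinct $(k,r)$-blocks in $J$, of total size at least $\gamma|J|$. In each of them at most $r-1$ processes of level $k$ make calls. Now apply the induction hypothesis to these blocks.
\end{proof}

Call a $(k,b+1)$-block $J$ \emph{critical} if $\mu(J)\ge\rho|J|$ and at most $b$ processes of level $k$ make calls in $J$. Let $G_k$ be the union of the critical $(k,b+1)$-blocks.

\begin{lemma}\label{lem:critical}
$\sum_{k=1}^K|G_k|\ge KF/(16b)$.
\end{lemma}
\begin{proof}
Let $n_k(t)$ be the number of processes of level $k$ that are live at step $t$. Suppose $t\notin G_k$, and let $J$ be the $(k,b+1)$-block of $t$. Then one of the following holds:
\begin{enumerate}
\item[(i)] $\mu(J)<\rho|J|$;
\item[(ii)] a process of level $k$ is called or finishes in $J$;
\item[(iii)] $n_k(t)>b$.
\end{enumerate}
Indeed, if (i) and (ii) fail, then more than $b$ processes of level $k$ make calls in $J$, and they are live throughout $J$.

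For fixed $k$, the steps with (i) have $\mu$-value at most $\rho T=F/4$. There are at most $2F/\lambda_k$ blocks with (ii), each of size $\lambda_k/(2\Lambda)$. At most $3BK$ leaves finish per step, so these blocks have $\mu$-value at most $3BKF/\Lambda\le F/4$. For fixed $t$, case (iii) holds for at most $3BK/b=K/4$ levels $k$. Summing over $k$ gives $\sum_k\mu(G_k)\ge KF/4$.

Two calls of a process of level $k$ are more than $2\lambda_{k-1}$ steps apart. So a critical block $J$ contains at most $b|J|/\lambda_{k-1}$ calls of processes of level $k$, and Lemma~\ref{lem:count} gives $\mu(J)\le4b|J|$. Hence $|G_k|\ge\mu(G_k)/(4b)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For $k\ge1$ let $\mathcal J_k$ be the partition into $(k,b+1)$-blocks, and let $\mathcal J_0$ be the partition into single steps. Put
\[
\Phi_k=\sum_{J\in\mathcal J_k}\min\{\mu(J),\rho|J|\}.
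\]
Then $\Phi_0\ge0$ and $\Phi_K\le\rho T=F/4$. Every $(k,q)$-block is a union of members of $\mathcal J_{k-1}$. The members of $\mathcal J_{k-1}$ inside a block $J\in\mathcal J_k$ contribute at most as much to $\Phi_{k-1}$ as $J$ contributes to $\Phi_k$.

A critical block $J$ contributes $\rho|J|$ to $\Phi_k$. By Lemma~\ref{lem:sparse} with $r=b$, at least a fraction $\gamma^b$ of it is covered by sparse blocks. So its parts contribute at most $\rho|J|-\frac\rho2\gamma^b|J|$ to $\Phi_{k-1}$. Hence $\Phi_k-\Phi_{k-1}\ge\frac\rho2\gamma^b|G_k|$, and Lemma~\ref{lem:critical} gives
\[
\frac F4\ \ge\ \Phi_K-\Phi_0\ \ge\ \frac\rho2\,\gamma^b\,\frac{KF}{16b}\ =\ \frac{\gamma^{b+1}KF}{2}\ =\ \frac F2 .
\]
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We take the system of Definition~\ref{def:hard}. While a leaf occupies space, so do its $K$ ancestors, and a depth-first schedule needs no more than this. Hence $M=\spmin=K+1$, and \eqref{eq:params} gives $D+A/M\le4\beta F$.

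In a schedule, the parent of a live process waits at a call, occupies one unit, and has at most two live children. So in space $BM$ at most $2B(K+1)+1\le3BK$ processes are live, and Proposition~\ref{prop:lower} gives the bound on the length.

Finally, the nesting depth is $K+1$, where $K=(256\,C\beta b)^{b+1}=(BC)^{O(B)}$. Also $\log n=O(Kb\log\Lambda)=(BC)^{O(B)}$.
\end{proof}

\section{Applications}\label{sec:applications}\label{sec:appl}

\subsection{Approximating the Optimal Runtime}

A schedule \emph{uses $\pi$ processors} if it makes at most $\pi$ moves in every step.

\begin{corollary}\label{cor:approx}
Consider a valley-synchronized system, a memory size $M\ge\spmin$ with $M>0$, a number $\pi$ of processors, and $0<\varepsilon\le1$. Let $\OPT$ be the least length of a schedule of space at most $M$ that uses $\pi$ processors. Then a schedule of space at most $(1+\varepsilon)M$ and length $O(\OPT/\varepsilon)$ that uses $\pi$ processors can be computed in polynomial time. If $M\ge(1+\varepsilon)\spmin$, the same is possible in space $M$.
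\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $E=\varepsilon M/2$. The space is at most $(1+\varepsilon)M$, and at most $M$ if $M\ge(1+\varepsilon)\spmin$. Split every step into steps of at most $\pi$ moves, performing first those moves that do not increase the space. Every new intermediate state then needs at most the space of one of the two surrounding states. The length grows by at most $n/\pi\le\OPT$. The claim follows from \eqref{eq:trivial}.
\end{proof}

This covers the variant of job shop scheduling proposed in \cite{SD19}, now with runtime as the objective. There a job needs a varying number of identical machines, and it keeps them if it is paused. If the jobs start and end with $0$, then arbitrary precedence constraints between jobs are allowed, since the system remains valley-synchronized.

\subsection{Few Arbitrary Synchronizations}

Theorem~\ref{thm:main} is also the basis for speeding up a schedule that was optimized for space only.

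\begin{corollary}
Given a schedule of space $M$ for a system with $s$ arbitrary restrictions, and rational $E>0$, a schedule of space at most $M+E$ and length at most $4(s+1)D+1400\,A/E$ can be computed in polynomial time.
\end{corollary}
\begin{proof}
For every restriction $\wait(i,x,j,y)$, cut the given schedule at the last state in which $P_j$ is at $y$. In this state $P_i$ has reached $x$. So all restrictions are obeyed by every schedule that passes through these states. The at most $s+1$ parts are systems of independent processes with $S\le M$ and critical path at most $D$, and their weights sum to at most $2A$. Apply Proposition~\ref{prop:sptime} with $\theta=E/70$ to each part.
\end{proof}

\subsection{Task Trees}

In the pebble game model of \cite{EMSV15}, the input is an in-tree of $n$ tasks of unit length, which we start at integer times. Every task produces a file of unit size. This file is in memory from the start of the task until the end of its parent task. The lower bounds on the makespan used there are the critical path $D$, the work per processor, and $(2n-1)/M$ for memory $M$. They are not tight up to constant factors, even with any constant multiple of the memory.

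\begin{corollary}\label{cor:trees}
For all integers $B,C\ge2$ there are a tree with $n$ tasks, where $\log n\le(BC)^{O(B)}$, and a memory size $M$ that suffices for a sequential traversal, such that every schedule with memory at most $BM$ has makespan greater than $C(D+2n/M)$, for any number of processors.
\end{corollary}
\begin{proof}
Take one task for every move of the system in Definition~\ref{def:hard}. The children of a move are the next move of its process and, if the move makes a call, the first moves of the two called processes. A schedule of this in-tree, read backwards in time, is an execution. In each step, every live process has a file of its own in memory, namely the file of its next move.

A depth-first traversal keeps at most two waiting files per level and four files for the running task. So $M=3K$ suffices for a sequential traversal. By \eqref{eq:params} we have $D+2n/M\le4\beta F$, and Proposition~\ref{prop:lower} applies.
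\end{proof}

\section{Conclusion and Future Research}\label{sec:concl}

For independent and valley-synchronized processes, the critical path and the area determine the optimal runtime in bounded memory up to a factor $O(1/\varepsilon)$, if a fraction $\varepsilon$ of additional memory is allowed. With constant factors in both space and time, this extends to nested systems of bounded depth. It fails for nested systems in general and for task trees.

Two questions remain open. For nesting depth $K$, the factor in space that is needed for length $O(D+A/M)$ lies between $\Omega(\log K/\log\log K)$ and $O(K)$, and we have not closed this gap. Moreover, Theorem~\ref{thm:lower} limits the bound $D+A/M$ and is not a hardness result. A constant-factor approximation for task trees with a constant multiple of the memory may still exist, but its analysis would need a stronger lower bound on the optimum.

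\end{document}
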